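# A Short Proof of the Utility Guarantee for Stochastic Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under stochastic privacy, a service promises each user that the probability of being selected for data collection stays below an agreed level. Singla, Horvitz, Kamar, and White proposed the procedure SPGreedy for this setting. Their main theorem states that it achieves a $(1-1/e)$ fraction of the optimal utility, up to an additive loss of $(2\lambda+\Upsilon)\alpha B$. We prove this inequality by one short induction, using no auxiliary procedures and no outside results. The bound holds on every run and has a smaller constant. The radius $\alpha$ must be measured at the users that SPGreedy itself picks greedily, which is how the original proof uses it. The printed statement measures it on a separate, non-private greedy run, and we show that this version is false. The printed radius does suffice if obfuscation is postponed until greedy selection has finished.

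## Introduction

A service that learns from activity logs often needs the logs of only a few people. Singla et al. (2014) turned this observation into a guarantee: each user is logged with probability at most $r$, and the provider seeks the most useful $B$ users within that limit. Their procedure SPGreedy repeatedly finds the most useful remaining user, forms a group from that user's nearest neighbors, logs one random member, and discards the group.

Research on greedy selection supplies the background for its analysis. Nemhauser, Wolsey, and Fisher (1978) established the factor $1-1/e$ for monotone submodular utilities. The guarantee tolerates additive errors in each step (Krause and Guestrin 2005; see also Ye and Sundaram 2020, Lemma 6). The additional difficulty in SPGreedy is that discarded groups may contain valuable users, or the neighbors needed to hide them.

The only earlier analysis that we know is the proof of Theorem 3 in Singla et al. (2014), whose arXiv version we follow. It introduces a second procedure that reuses discarded users and bounds it by the result of Krause and Guestrin. It then truncates that procedure when two groups first collide, and adds the two losses. The calculation ends with the constant $2\lambda+2\Upsilon$, although the theorem states $2\lambda+\Upsilon$.

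We keep their observation that a collision forces a small marginal gain, and apply it in the opposite direction. We fix a target slightly below the optimum. As long as the target has not been reached, the best marginal gain is too large for a collision to occur. The usual greedy recurrence then applies directly to SPGreedy. This paper contributes:

- A short, self-contained proof of the stated inequality for SPGreedy, under the density hypothesis that the original proof uses.
- A counterexample showing that the hypothesis as printed is insufficient, whatever the constant.
- A variant of the procedure that satisfies the printed inequality under the printed hypothesis.

## Stochastic Privacy Overview

Let $W$ be a finite population with a metric $D$, and let $N_\alpha(w)=\{v\in W: D(v,w)\le\alpha\}$. The utility $f:2^W\to\mathbb R$ is non-negative, monotone, and submodular. Write $f(w\mid S)=f(S\cup\{w\})-f(S)$ for a marginal gain. Adding the members of a set $A$ one at a time gives

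$$
f(A)\le f(A\cup S)\le f(S)+\sum_{w\in A}f(w\mid S). \tag{1}
$$

Given a budget $B\ge1$ and a privacy risk $r\in(0,1]$, a procedure must select at most $B$ users, each with probability at most $r$. The benchmark is $f(\mathrm{Opt})=\max_{|A|\le B}f(A)$, which ignores privacy. We put $k=\lceil 1/r\rceil$ and assume $Bk\le|W|$, so that SPGreedy can complete its $B$ rounds.

## Selective Sampling with Stochastic Privacy

### Greedy Selection

Greedy adds a user of largest marginal gain $B$ times. We denote its output by $G$. It satisfies $f(G)\ge(1-1/e)f(\mathrm{Opt})$ (Nemhauser, Wolsey, and Fisher 1978), but offers no privacy. Our main proof does not use this result.

### Greedy Selection with Obfuscation

SPGreedy starts with $S_0=\emptyset$ and with all of $W$ in a *pool*. Round $i=1,\dots,B$ has three steps, with ties broken arbitrarily.

1. Choose a *center* $s_i$ that maximizes $f(\,\cdot\mid S_{i-1})$ over the pool.
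2. Let $\psi_i$ consist of $s_i$ and the $k-1$ other pool members nearest to it.
3. Draw $t_i$ uniformly from $\psi_i$, set $S_i=S_{i-1}\cup\{t_i\}$, and remove $\psi_i$ from the pool.

The output is $S_B$. Each user takes part in at most one draw, and so is selected with probability at most $1/k\le r$.

## Performance Analysis

We state the assumptions, give the main bound, and then examine where the radius must be measured. Proofs appear in the appendices.

### Smoothness and Diversification Assumptions

The two assumptions are those of Singla et al., who relate the first to the Lipschitz condition of Mirzasoleiman et al. (2013).

**Definition 1 (smoothness).** For every $S$ and $\alpha\ge0$, if $\widetilde S$ results from replacing each $s\in S$ by any member of $N_\alpha(s)$, then $|f(S)-f(\widetilde S)|\le\lambda\alpha|S|$.

**Definition 2 (diversification).** For every nonempty $S$ and every $w$, we have $f(w\mid S)\le\Upsilon\min_{s\in S}D(s,w)$.

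The main proof needs only the following consequence, which either assumption provides on its own.

**Lemma 1.** *Let $L=\min(\Upsilon,2\lambda)$. If $v\in S$, then $f(w\mid S)\le L\,D(v,w)$ for every $w\in W$.*

### Performance Bounds

**Theorem 1.** *Consider any run of SPGreedy, and any $\alpha$ such that $|N_\alpha(s_i)|\ge1/r$ for all its centers $s_i$. Then*

$$
\begin{aligned}
f(S_B)&\ge(1-1/e)\big(f(\mathrm{Opt})-3L\alpha B\big)\\
&\ge(1-1/e)f(\mathrm{Opt})-(2\lambda+\Upsilon)\alpha B .
\end{aligned}
$$

The neighborhoods are taken in the whole population and may overlap. If one $\alpha$ is valid for all runs, the same bound holds for $\mathbb E[f(S_B)]$, which is the inequality of Singla et al. In general, the bound holds in expectation with $\alpha$ replaced by the mean of the smallest valid radius.

### The Choice of Radius

Singla et al. state their inequality with

$$
\alpha_{spg}=\min\{\alpha:\ |N_\alpha(g)|\ge 1/r\ \text{ for all } g\in G\}.
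$$

Their proof applies this density condition to the centers $s_i$. After the first random draw, however, the centers need not belong to $G$. No argument can close this gap.

**Proposition 1.** *For every $c>0$ there is an instance on the real line, with $B=2$, $r=1/10$, and $\lambda=\Upsilon=2$, for which*

$$
\mathbb E[f(S_B)]<(1-1/e)f(\mathrm{Opt})-c\,\alpha_{spg}B .
$$

Taking $c=6$ refutes the literal statement. Theorem 1 corrects it by keeping the procedure and measuring the radius at the centers. One can instead keep the radius and reorder the procedure, as follows.

The procedure GreedyFirst computes $G$. For each $g\in G$, it forms the group $\psi(g)$ consisting of $g$ and its $k-1$ nearest other users in $W$. It scans these groups, keeping each one that is disjoint from those already kept. Finally, it selects one uniformly random user from every kept group. Retaining a maximal disjoint family is a standard device in bottleneck clustering (Hochbaum and Shmoys 1986). Aggarwal et al. (2010) study related clusterings with a minimum group size for anonymity.

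**Theorem 2.** *GreedyFirst selects at most $B$ users, each with probability at most $r$. Its output $S$ always satisfies*

$$
f(S)\ge(1-1/e)f(\mathrm{Opt})-(2\lambda+\Upsilon)\,\alpha_{spg}B .
$$

## Discussion

The guarantee for SPGreedy follows from one Lipschitz inequality and one fact about the pool: until the target utility is reached, the best users still have all their neighbors available. The random draws matter only for privacy, since the utility bound holds even if an adversary picks each $t_i$ from $\psi_i$. The companion result of Singla et al. for RandGreedy (their Theorem 2) is unaffected by the counterexample. Its proof is already just a union bound followed by the greedy guarantee, and we do not revisit it. We have not determined the best constant in Theorem 1.

## Proof of Lemma 1

Diversification gives the bound with $\Upsilon$. Replacing both members of $\{v,w\}$ by $v$ yields $\{v\}$, so submodularity and smoothness give

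$$
f(w\mid S)\le f(\{v,w\})-f(\{v\})\le2\lambda D(v,w). \qquad\blacksquare
$$

## Proof of Theorem 1

Set the target $T=f(\mathrm{Opt})-3L\alpha B$. If $f(S_B)\ge T$, the first inequality holds because $f\ge0$. So assume $f(S_B)<T$.

Let $m_i=\max_{w\in W}f(w\mid S_{i-1})$, where the maximum includes discarded users. Monotonicity and (1), applied to an optimal set, give

$$
0<T-f(S_{i-1})\le B\,(m_i-3L\alpha). \tag{2}
$$

Hence $m_i>3L\alpha$ in every round.

We show by induction on $i$ that **$s_i$ attains $m_i$ and $\psi_i\subseteq N_\alpha(s_i)$.** Let $w$ be any user attaining $m_i$. If $N_\alpha(w)$ contained a user $v$ of an earlier group $\psi_j$, then

$$
D(w,t_j)\le D(w,v)+D(v,s_j)+D(s_j,t_j)\le3\alpha ,
$$

and Lemma 1 would give $m_i\le3L\alpha$, a contradiction. Thus every maximizer is still in the pool, together with its whole neighborhood. It follows that $s_i$ is a maximizer, and so the pool contains $N_\alpha(s_i)$. This set has at least $k$ members, so $\psi_i\subseteq N_\alpha(s_i)$, completing the induction.

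In particular $D(s_i,t_i)\le\alpha$. By monotonicity and Lemma 1,

$$
m_i\le f(S_i\cup\{s_i\})-f(S_{i-1})\le f(S_i)-f(S_{i-1})+L\alpha .
$$

Substituting into (2) gives $T-f(S_{i-1})\le B\big(f(S_i)-f(S_{i-1})\big)$. This is the recurrence of Nemhauser, Wolsey, and Fisher:

$$
T-f(S_i)\le(1-1/B)\big(T-f(S_{i-1})\big).
$$

Since $T>0$ and $f(\emptyset)\ge0$, we obtain $T-f(S_B)\le(1-1/B)^B\,T\le T/e$, which is the first inequality. The second follows from $3(1-1/e)<2$ and $2L\le2\lambda+\Upsilon$. $\blacksquare$

**Remark.** Definition 1, like the original, lets two users have the same replacement. The constant $2\lambda+\Upsilon$ in Theorem 1 does not depend on this convention. Suppose that smoothness is assumed only for distinct replacements, and repeat the proof with $\theta=(3\lambda+\Upsilon)\alpha$ in place of $3L\alpha$.

The loss in each round is at most $\Upsilon\alpha\le\theta$. It remains to check that $f(w\mid\{t_j\})\le\theta$ whenever $N_\alpha(w)$ meets $N_\alpha(s_j)$. For $w\in\{s_j,t_j\}$ this is diversification. Otherwise the intersection contains some $v\ne s_j$, since it contains $w$ if it contains $s_j$. Then

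$$
f(\{t_j,w\})\le f(\{s_j,v\})+2\lambda\alpha\le f(\{s_j\})+(2\lambda+\Upsilon)\alpha\le f(\{t_j\})+\theta .
$$

Finally, $(1-1/e)\,\theta\le(2\lambda+\Upsilon)\alpha$.

## Proof of Proposition 1

Let $\delta=\min(0.001,\ 0.01/c)$. Take four items $p,q,x,y$ with respective weights $1,\ 2\delta,\ 1-\delta,\ 1$. Place thirty users at distinct points of the line as follows.

| Type | Number | Position | Items covered | Value alone |
|---|---|---|---|---|
| $a$ | 1 | $0$ | $p,q$ | $1+2\delta$ |
| $a'$ | 9 | in $[\delta,2\delta]$ | $p$ | $1$ |
| $b$ | 10 | in $[2,2+\delta]$ | $y$ | $1$ |
| $u$ | 1 | $4$ | $q,x$ | $1+\delta$ |
| $z$ | 9 | in $[5,5+\delta]$ | none | $0$ |

Let $f(S)$ be the total weight of the items covered by $S$. This function is non-negative, monotone, and submodular, and $f(\mathrm{Opt})=2+2\delta$.

For any users $v,w$, the weight covered by $w$ but not by $v$ is at most $2D(v,w)$. Indeed, it is zero for users of the same type. For types $a$ and $a'$, it is at most $2\delta$ and the distance is at least $\delta$. All other pairs are at distance at least $1$, and no user covers weight above $2$. This gives $\Upsilon=2$, and summing over replaced users gives $\lambda=2$.

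Greedy first selects $a$. It then selects a user of type $b$, whose gain $1$ exceeds the gain $1-\delta$ of $u$. Both selected users have ten users within distance $2\delta$, counting themselves. Hence $\alpha_{spg}\le2\delta$, and

$$
(1-1/e)f(\mathrm{Opt})-c\,\alpha_{spg}B>1.26-4c\delta\ge1.22 .
$$

SPGreedy also begins with the center $a$, but with probability $0.9$ it draws a user of type $a'$. The gain of $u$ is then $1+\delta$, so $u$ is the second center. Its group consists of $u$ and the nine users of type $z$, and with probability $0.9$ one of the latter is drawn. The output therefore has value $1$ with probability at least $0.81$, and

$$
\mathbb E[f(S_B)]\le0.81+0.19\,(2+2\delta)<1.2 . \qquad\blacksquare
$$

## Proof of Theorem 2

At most $B$ groups are kept. They are disjoint, have size $k$, and are fixed before any draw. This proves the budget and privacy claims.

Put $\alpha=\alpha_{spg}$, so that $\psi(g)\subseteq N_\alpha(g)$ for all $g\in G$. Each $\psi(g)$ meets a kept group, possibly itself. Map $g$ to the user selected from such a group. By the triangle inequality, this user is within $3\alpha$ of $g$. Each kept group meets no other kept group, so the image of the map is exactly $S$.

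Smoothness now gives $f(G)-f(S)\le3\lambda\alpha B$. Diversification and (1) give $f(G)-f(S)\le3\Upsilon\alpha B$. Averaging these bounds with weights $2/3$ and $1/3$ yields

$$
f(S)\ge f(G)-(2\lambda+\Upsilon)\alpha B ,
$$

and $f(G)\ge(1-1/e)f(\mathrm{Opt})$ finishes the proof. $\blacksquare$
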